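\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Finite Separation of Cones beyond Compactness]{Finite Separation of Cones beyond Compactness:\\
Structure, Renorming, and Bishop--Phelps Separators}
\author{Claude}
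\date{Autonomous unpublished manuscript}


\begin{abstract}
A proper closed cone $L$, convex or not, has the finite separation property
if, for every closed cone $K$ meeting $L$ only at the origin, some finite
union of closed convex cones contains $L\setminus\{0\}$ in its interior and
meets $K$ only at the origin. García-Castaño and Melguizo-Padial showed that
locally compact cones have this property, and asked about weaker hypotheses
and about the role of renormings. We prove that an infinite-dimensional real
normed space contains a cone which has the property and is not locally
compact if and only if the space admits an equivalent locally uniformly
rotund norm.

The proof rests on a structure theorem. Outside an arbitrarily small conic
neighborhood of a locally compact cone, a cone with the finite separation
property is itself a finite union of convex cones; if its interior is empty,
it is locally compact. We also show that a proper closed cone which can be
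strictly separated from every such $K$ by a maximum of finitely many
Bishop--Phelps functions is locally compact, whatever the norm. Finally, we
construct an incomplete normed space which is rotund and Kadec but has no
equivalent locally uniformly rotund norm.
\end{abstract}

\maketitle

\section{Introduction}

Much of nonconvex vector optimization depends on placing a convex cone
around a given cone $L$ while avoiding a second cone $K$. Henig
\cite{Henig} proved the basic theorem of this kind in finite dimensions.
Its infinite-dimensional versions rely on compact or weakly compact bases,
or on a separation condition imposed on the pair $(L,K)$; see
\cite{DG,Kasimbeyli,GGMT}. García-Castaño and Melguizo-Padial \cite{GM}
recently dispensed with the convexity of $L$ by allowing finitely many
separating cones. They proved that if $L$ is locally compact, $K$ is closed
and $K\cap L=\{0_X\}$, then any directionally fine family supplies a finite
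union $D$ with
\begin{equation}\label{eq:sep}
L\setminus\{0_X\}\subset\intt D,\qquad D\cap K=\{0_X\}.
\end{equation}
Compactness of the set of directions drives this construction, and also its
extension to co-radiant sets in \cite{GM2}. The final section of \cite{GM}
asks whether weak or cone-related notions of compactness could replace it,
and what part Kadec-type renormings play.

We answer these questions for separation by finitely many convex cones. Say
that a proper closed cone $L$ has the \emph{finite separation property} if,
for every closed cone $K$ with $K\cap L=\{0_X\}$, some finite union $D$ of
closed convex cones satisfies \eqref{eq:sep}. The number and the shape of
the pieces may depend on $K$. Any hypothesis on $L$ that could replace local
compactness, for any family of convex cones, must imply this property.

Our main result, Theorem~\ref{thm:main}, states that for an
infinite-dimensional real normed space $X$,
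\[
\begin{gathered}
\text{some cone with the finite separation property is not locally compact}\\
\Longleftrightarrow\quad
X\text{ has an equivalent locally uniformly rotund (LUR) norm}.
\end{gathered}
\]
Thus local compactness cannot be weakened at all in $\ell_\infty$ or
$L_\infty[0,1]$, whereas it is unnecessarily strong in every
infinite-dimensional separable or reflexive space. In the other direction,
the theorem characterizes LUR renormability by a separation property of one
possibly nonconvex set, stated without reference to any distance.

The substance of the theorem is the passage from separation to renorming.
It cannot be reduced to the study of one convex separator: even a convex
cone may have the finite separation property and require more than one
piece (Example~\ref{ex:two}). We use instead a local index, which counts
the convex pieces needed near a point. Its key feature is that a noncompact
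family of segments issuing from one point, with midpoints approaching the
complement of $L$, forces one additional piece. Where the index is locally
minimal on the boundary, such families are therefore excluded. This leads to
Theorem~\ref{thm:structure}, which describes an arbitrary cone with the
property. Outside a small conic neighborhood of a locally compact cone, it
is a finite union of convex cones. Its part away from the interior has a
relatively compact set of directions. The boundary of its interior contains
convex patches with a compactness form of rotundity. One such patch suffices
to renorm the whole space, by means of the covering characterization of
Moltó, Orihuela, Troyanski and Raja \cite{MOT,Raja}.

Two further results concern the specific notions considered in \cite{GM}.
First, the Kadec property cannot replace local uniform rotundity in the main
theorem, even when combined with rotundity. We construct a rotund Kadec
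normed space with no equivalent LUR norm. In particular, completeness cannot
be omitted from Troyanski's theorem that rotund Kadec Banach spaces are LUR
renormable \cite{Troyanski85,Raja}. Second, Bishop--Phelps separators never
reach beyond compactness. If a proper closed cone can be strictly separated
from every closed cone meeting it only at the origin by a maximum of
finitely many Bishop--Phelps functions, then it is locally compact. Under
property~$(G)$, this is the exact converse of the separation statement in
\cite[Corollary~4.4]{GM}.

Section~2 introduces the finite separation property and the local index.
Section~3 proves the structure theorem. Section~4 contains the renorming
characterization and the Kadec example, and Section~5 treats the
Bishop--Phelps family.

\section{The Finite Separation Property and Its Local Index}

This section fixes the terminology and proves the estimate on which the
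later arguments depend.

Throughout, $X$ is an infinite-dimensional real normed space, not
necessarily complete, with dual $X^*$, closed unit ball $B_X$ and unit
sphere $S_X$. We put $B(x,r):=x+rB_X$. A cone is a nonempty set $C$ with
$tC\subset C$ for all $t\geq0$, and it is proper if $\{0_X\}\neq C\neq X$.
We write $\cone A:=\{0_X\}\cup\{ta:t>0,\ a\in A\}$, $B_C:=C\cap S_X$ and
$C_\varepsilon:=\cone(B_C+\varepsilon B_X)$. A cone $C$ is locally compact
exactly when $B_C$ is compact \cite[Proposition~3.17]{GM}; this includes
$C=\{0_X\}$. Following \cite{GM}, a family of closed cones is
\emph{directionally fine} if for all $u\in S_X$ and $\varepsilon\in(0,1)$ it
has a member $C$ with $u\in\intt C$ and $C\subset\cone B(u,\varepsilon)$.
This condition on a family is unchanged if the norm is replaced by an
equivalent one.

\begin{definition}\label{def:fsp}
Let $L$ be a proper closed cone. A proper closed cone $K$ is
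\emph{admissible} if $K\cap L=\{0_X\}$. We say that $L$ has the \emph{finite
separation property} (FSP) if, for every admissible $K$, some finite union
$D$ of closed convex cones satisfies \eqref{eq:sep}.
\end{definition}

A \emph{max-type function} is a maximum $\Phi$ of finitely many continuous
superlinear functions $\varphi_i:X\to\R$. It \emph{strictly separates} $L$
from $K$ if $\Phi>0$ on $L\setminus\{0_X\}$ and $\Phi<0$ on
$K\setminus\{0_X\}$. In that case $D=\bigcup_i\{\varphi_i\geq0\}$ satisfies
\eqref{eq:sep}.

\begin{remark}\label{rem:source}
Every proper locally compact cone has the FSP, by \cite[Theorem~3.23]{GM}
applied to the convex family of \cite[Corollary~5.6]{GM}. Convexity of the
pieces gives the definition its content, since the single closed cone
$\{x:d(x,L)\leq d(x,K)\}$ always satisfies \eqref{eq:sep}. Closedness of $L$
is no restriction: it follows from \eqref{eq:sep} when $K$ ranges over the
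rays not contained in $L$.
\end{remark}

We call a sequence \emph{discrete} if it has no subsequence converging in
$X$. A set is relatively compact exactly when it contains no discrete
sequence. Admissible cones will be produced by the following observation.

\begin{lemma}\label{lem:glue}
\begin{enumerate}
\item[(i)] If $(x_n)$ is discrete, $r_n\to0$, and the sets
$F_n\subset B(x_n,r_n)$ are closed, then $\bigcup_nF_n$ is closed.
\item[(ii)] If $L$ is a proper closed cone and $F\subset X\setminus L$ is
nonempty, closed and bounded, then $\cone F$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
A convergent sequence in $\bigcup_nF_n$ must have infinitely many terms in
one $F_n$, since otherwise $(x_n)$ would have a convergent subsequence. This
proves (i). For (ii), only closedness needs checking. Let
$t_ny_n\to x\neq0_X$ with $t_n>0$ and $y_n\in F$. The norms $\|y_n\|$ are
bounded and bounded away from zero, so a subsequence of $(t_n)$ converges to
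some $t>0$. Then $x/t\in F$.
\end{proof}

We now measure how many convex pieces are needed near a point.

\begin{definition}\label{def:index}
Let $L$ be a proper closed cone and let $W\subset X$ be open. The
\emph{index} $m(W)$ is the least integer $k\geq0$ with the following
property: for every $F\subset W\setminus L$ which is closed in $X$, there
are convex sets $V_1,\ldots,V_k$, possibly empty, which are disjoint from
$F$ and satisfy
\[
L\cap W\subset\intt(V_1\cup\cdots\cup V_k).
\]
If there is no such $k$, we put $m(W):=\infty$. For $x\in X$, let $m(x)$ be
the minimum of $m(W)$ over all open neighborhoods $W$ of $x$.
\end{definition}

The index increases with $W$. Hence $m(W)=m(x)$ for all sufficiently small
open balls $W$ centered at $x$, and $m(y)\leq m(x)$ for every $y$ in such a
ball. Moreover, $m(tx)=m(x)$ for $t>0$, and $m(x)\geq1$ if and only if
$x\in L$.

\begin{lemma}\label{lem:infinite}
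If $L$ has the FSP, then $Z_\infty:=\{u\in S_X:m(u)=\infty\}$ is a compact
subset of $B_L$.
\end{lemma}

\begin{proof}
By the preceding observations, $Z_\infty$ is a closed subset of $B_L$.
Suppose that it contains a discrete sequence $(u_n)$. Put
$W_n:=\intt B(u_n,1/n)$, so that $0_X\notin W_n$, and choose a closed set
$F_n\subset W_n\setminus L$ witnessing $m(W_n)>n$. By Lemma~\ref{lem:glue},
the cone $K:=\cone\bigcup_nF_n$ is admissible. If a union of $k$ convex
cones satisfies \eqref{eq:sep}, these cones contradict the choice of $F_k$.
\end{proof}

The next estimate holds for every proper closed cone.

\begin{proposition}\label{prop:key}
Let $W$ be open and convex, let $x\in L\cap W$, and let $k\geq1$ be an
integer. Suppose that $(x_n)$ is a discrete sequence in $L\cap W$ such that
\[
m(x_n)\geq k\quad\text{for all }n,\qquad
d\Bigl(\frac{x+x_n}{2},\,X\setminus L\Bigr)\to0.
\]
Then $m(W)\geq k+1$.
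\end{proposition}

\begin{proof}
If $B(x,2\eta)\subset W$, then $B((x+x_n)/2,\eta)\subset W$ for every $n$.
After discarding finitely many terms, we can therefore choose
$y_n\in W\setminus L$ with $\|y_n-(x+x_n)/2\|\to0$. The sequence $(y_n)$ is
discrete. Choose positive numbers $\rho_n\to0$ such that
\[
B(y_n,\rho_n)\subset W\setminus L,\qquad
W_n:=\intt B(x_n,\rho_n)\subset W.
\]
Let $F_n\subset W_n\setminus L$ be a closed set witnessing $m(W_n)>k-1$. By
Lemma~\ref{lem:glue}, the set
$F:=\bigcup_n\bigl(F_n\cup B(y_n,\rho_n)\bigr)\subset W\setminus L$ is
closed.

Suppose that convex sets $V_1,\ldots,V_k$ miss $F$ and that
$L\cap W\subset\intt\bigcup_iV_i$. Every $V_i$ meets every $W_n$. Indeed, if
$V_i\cap W_n=\varnothing$, then $L\cap W_n$ lies in the interior of the
union of the other $k-1$ sets, contrary to the choice of $F_n$.

The points $w_n:=2y_n-x_n$ converge to $x$, so $w_n\in V_i$ for some $n$ and
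some $i$. Take $z\in V_i\cap W_n$. Then
\[
\frac{w_n+z}{2}=y_n+\frac{z-x_n}{2}\in V_i\cap B(y_n,\rho_n),
\]
although $V_i$ misses $F$. Hence $m(W)>k$.
\end{proof}

\section{Structure of Cones with the Finite Separation Property}

In this section $L$ is a proper closed cone with the FSP, and
\[
M:=\overline{\intt L},\qquad \Sigma:=\bd M.
\]
Note that $\intt M=\intt L$. We first decompose $L$ into convex cones away
from a compact set of directions. We then apply the index to $L\setminus M$
and to $\Sigma$.

\subsection{Finite Convex Decompositions}

Separation from all admissible cones forces an exact representation.

\begin{proposition}\label{prop:decomp}
There is a compact set $Z\subset B_L$ such that, for every $\varepsilon>0$,
some finite union $D$ of closed convex cones satisfies
\[
L\subset D,\qquad D\cap S_X\subset B_L\cup(Z+\varepsilon B_X).
\]
\end{proposition}

\begin{proof}
For $S\subset S_X$, let $c(S)\in\N\cup\{\infty\}$ be the least number of
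convex cones, not necessarily closed or proper, whose union contains $L$ and
misses $S\setminus L$. The function $c$ is increasing, and taking pairwise
intersections gives
\begin{equation}\label{eq:submult}
c(S\cup S')\leq c(S)\,c(S').
\end{equation}
By the FSP, $c(F)<\infty$ for every closed set $F\subset S_X\setminus L$. We
also have
\begin{equation}\label{eq:finite}
c(S)=\sup\{c(F):F\subset S\setminus L,\ F\text{ finite}\}.
\end{equation}
Indeed, suppose that the supremum is $k<\infty$, and choose cones
$C_1^F,\ldots,C_k^F$ for each finite $F\subset S\setminus L$. Take an
ultrafilter $\mathcal U$ on these finite sets which contains
$\{F:F\supset F_0\}$ for every $F_0$. The sets
$C_i:=\{x:\{F:x\in C_i^F\}\in\mathcal U\}$ are convex cones, they cover $L$,
and they miss $S\setminus L$.

Let $Z$ be the set of $u\in S_X$ such that $c(O)=\infty$ for every
neighborhood $O$ of $u$ in $S_X$. It is closed. It lies in $B_L$, because
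every point of $S_X\setminus L$ has a closed neighborhood missing $L$.
Suppose that $Z$ contains a discrete sequence $(u_n)$. By
\eqref{eq:finite}, there are finite sets
$F_n\subset(S_X\cap B(u_n,1/n))\setminus L$ with $c(F_n)\geq n$. Their union
$F$ is closed, misses $L$, and has $c(F)=\infty$, which is impossible. Thus
$Z$ is compact.

Fix $\varepsilon>0$ and put $S:=\{u\in S_X:d(u,Z)\geq\varepsilon\}$, with
$S=S_X$ if $Z$ is empty. Since metric spaces are paracompact, $S$ has a
point-finite cover $\mathcal O$ by relatively open sets $O$ with
$c(O)<\infty$. Suppose that $c(S)=\infty$. We choose inductively finite sets
$F_n\subset S\setminus L$ with $c(F_n)\geq n$, such that $F_n$ misses every
member of $\mathcal O$ which meets $F_1\cup\cdots\cup F_{n-1}$. Only
finitely many members are excluded at each step, so the choice is possible
by \eqref{eq:submult} and \eqref{eq:finite}. Each member of $\mathcal O$
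meets at most one $F_n$. Hence $F:=\bigcup_nF_n$ is closed in $S$, and
therefore in $X$, while $c(F)=\infty$. This contradiction shows that
$c(S)<\infty$.

We thus have finitely many convex cones covering $L$ whose unit vectors lie
in the closed set $B_L\cup(Z+\varepsilon B_X)$. Let $D$ be the union of
their closures.
\end{proof}

\begin{remark}
Formula \eqref{eq:finite} is a standard compactness principle. For sets
which are finite unions of convex sets, its counterpart is due to Lawrence,
Hare and Kenelly \cite{LHK}.
\end{remark}

Put $Q_0:=\cone(Z\cup Z_\infty)$, a locally compact cone contained in $L$.
Call an open ball $W$ \emph{regular} if $m(W)<\infty$ and there are closed
convex cones $C_1,\ldots,C_p$ with
\begin{equation}\label{eq:regular}
L\cap W=(C_1\cup\cdots\cup C_p)\cap W.
\end{equation}
All sufficiently small open balls centered at a point $x\notin Q_0$ are
regular. Indeed, $m(x)<\infty$, and Proposition~\ref{prop:decomp} can be
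applied with $\varepsilon<d(x/\|x\|,Z)$.

\subsection{Compactness and Rotundity}

We next show that a failure of compactness can occur only next to the
interior of $L$.

\begin{proposition}\label{prop:thin}
The set $B_L\setminus M$ is relatively compact.
\end{proposition}

\begin{proof}
We first claim that if $W$ is a regular ball disjoint from $\intt L$, then
$L\cap W$ contains no discrete sequence. Otherwise, in the notation of
\eqref{eq:regular}, some $C_i\cap W$ contains a discrete sequence $(z_n)$.
Choose $x\in C_i\cap W$ at which $m$ attains its minimum $k$ over
$C_i\cap W$. Then $1\leq k<\infty$. Take an open ball $W'\subset W$ centered
at $x$ with $m(W')=k$. For a sufficiently small fixed $t\in(0,1)$, the
points $x_n:=x+t(z_n-x)$ form a discrete sequence in $C_i\cap W'$, and
$m(x_n)\geq k$. Every point of $W$ has distance zero from $X\setminus L$.
Proposition~\ref{prop:key} gives $m(W')\geq k+1$, a contradiction.

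Now suppose that $B_L\setminus M$ contains a discrete sequence $(u_n)$. Only
finitely many of its terms lie in $Q_0$, and we discard them. Choose
$0<t_n<1/n$ so that $B(u_n,2t_n)$ lies in a regular ball disjoint from $M$.
For fixed $n$, the points
\[
y_{n,j}:=u_n+t_n(u_j-u_n),\qquad j\in\N,
\]
form a discrete sequence in that ball. By the claim, $y_{n,j}\notin L$ for
all sufficiently large $j$. Hence there is an infinite set $N\subset\N$ such
that
\[
F:=\{y_{n,j}:n,j\in N,\ n<j\}
\]
misses $L$. By Lemma~\ref{lem:glue}, $F$ is closed and $\cone F$ is
admissible. A convex set missing $F$ contains $u_n$ for at most one
$n\in N$. This contradicts the FSP.
\end{proof}

The rotundity which appears on $\Sigma$ is of the following kind.

\begin{definition}
A bounded set $P\subset X$ is \emph{compactly exposed} if for every $x\in P$
there is $f\in S_{X^*}$ such that $f(x)=\sup_Pf$ and every sequence $(x_n)$
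in $P$ with $f(x_n)\to f(x)$ has a subsequence converging in $X$.
\end{definition}

We shall use an elementary fact. If an open ball $U$ meets $\Sigma$, then
there is $e\in X$ such that
\begin{equation}\label{eq:thick}
(\Sigma\cap U)+[0,1]e\quad\text{has nonempty interior}.
\end{equation}
To see this, take $a\in U\cap\intt M$ and $b\in U\setminus M$, and put
$e:=a-b$. For every sufficiently small $z$, the segment $[a+z,b+z]$ lies in
$U$ and joins $\intt M$ to $X\setminus M$. It therefore meets $\Sigma$, and
$a+z$ belongs to the set in \eqref{eq:thick}.

\begin{proposition}\label{prop:patch}
Every open ball $U$ which meets $\Sigma$ contains an open ball $W$ meeting
$\Sigma$ such that $M\cap W$ is convex and $\Sigma\cap W$ is compactly
exposed.
\end{proposition}

\begin{proof}
Since $X$ is infinite-dimensional, \eqref{eq:thick} shows that
$\Sigma\cap U$ is not relatively compact. Hence it is not contained in
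$Q_0$. Replacing $U$ by a smaller ball meeting $\Sigma$, we may assume that
$U$ is regular, say $L\cap U=U\cap\bigcup_{i=1}^pC_i$. Put
$I:=\{i:\intt C_i\neq\varnothing\}$. A closed convex set with interior is
the closure of its interior, and a finite union of closed sets without
interior has no interior. Therefore
\[
M\cap U=U\cap\bigcup_{i\in I}C_i.
\]

Write $I(x):=\{i\in I:x\in C_i\}$. Choose $x_0\in\Sigma\cap U$ minimizing
the integer $m(x)+|I(x)|$ over $\Sigma\cap U$, and put $k:=m(x_0)$. Let
$W\subset U$ be an open ball centered at $x_0$ which has index $k$ and
misses every $C_i$ not containing $x_0$. Put $P:=\Sigma\cap W$. For $x\in P$
we have $m(x)\leq k$ and $I(x)\subset I(x_0)$, so minimality yields
\[
m(x)=k,\qquad I(x)=I(x_0)\qquad(x\in P).
\]
In particular, $P\subset C_j$ for some $j\in I$.

Suppose that a segment with endpoints in $M\cap W$ contains a point
$z\notin M$. Then $z$ lies between two points of $P$ on that segment, and so
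$z\in C_j\cap W\subset M$, a contradiction. Thus $M\cap W$ is convex.

Fix $x\in P$. The convex set $M\cap W$ has nonempty interior, which does not
contain $x$. Hence there is $f\in S_{X^*}$ with $f\leq f(x)$ on $M\cap W$.
Let $(x_n)$ be a sequence in $P$ with $f(x_n)\to f(x)$, and choose $v$ with
$f(v)>0$. For each sufficiently small $t>0$, all the points $(x+x_n)/2+tv$
lie in $W$. For large $n$, the value of $f$ at them exceeds $f(x)$, so they
lie outside $M$ and hence in $\overline{X\setminus L}$. It follows that
$d((x+x_n)/2,X\setminus L)\to0$. As $m(x_n)=m(W)=k$,
Proposition~\ref{prop:key} shows that $(x_n)$ is not discrete.
\end{proof}

We collect these results.

\begin{theorem}\label{thm:structure}
Let $L$ be a proper closed cone with the FSP in an infinite-dimensional
normed space, and let $M:=\overline{\intt L}$. There is a locally compact
cone $Q\subset L$, possibly $\{0_X\}$, such that the following hold.
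\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1)$ there is a finite union $D$ of
closed convex cones with $L\subset D\subset L\cup Q_\varepsilon$.
\item[(ii)] $L=Q\cup M$.
\item[(iii)] Every open ball meeting $\bd M$ contains an open ball $W$
meeting $\bd M$ such that $M\cap W$ is convex and $W\cap\bd M$ is compactly
exposed.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Q:=Q_0\cup\cone\overline{B_L\setminus M}$ and apply
Propositions~\ref{prop:decomp}, \ref{prop:thin} and~\ref{prop:patch}.
\end{proof}

Part (ii) and Remark~\ref{rem:source} settle the case of cones without
interior.

\begin{corollary}\label{cor:thin}
A proper closed cone with empty interior has the FSP if and only if it is
locally compact.
\end{corollary}

\begin{example}
Weak compactness of the norm-base does not imply the FSP. Give
$X=\R\times\R\times\ell_2$ the norm $\max\{|s|,|t|,\|y\|_2\}$, and let
$L:=\{(0,t,y):\|y\|_2\leq t\}$. Then $B_L=\{0\}\times\{1\}\times B_{\ell_2}$
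is weakly compact but not compact. Since $L$ has empty interior, it fails
the FSP.
\end{example}

\section{Finite Separation and Renorming}

We now turn a boundary patch into an equivalent norm, prove the converse,
and compare the outcome with the Kadec property.

A norm is \emph{locally uniformly rotund at} $u\in S_X$ if $y_n\to u$
whenever $y_n\in S_X$ and $\|u+y_n\|\to2$. It is LUR if this holds at every
$u\in S_X$.

\subsection{Covers with Small Slices}

Say that a set $A\subset X$ has \emph{property $(S)$} if, for every
$\varepsilon>0$, one can write $A=\bigcup_{n\in\N}A_n$ so that each
$x\in A_n$ lies in an open half-space $H$ with
$\diam(A_n\cap H)\leq\varepsilon$. This property passes to subsets,
countable unions, translates and dilates. We use the following theorem of
Moltó, Orihuela and Troyanski \cite{MOT} and Raja \cite{Raja}; for its
formulation in normed spaces, see \cite[Chapter~1]{MOTV}.

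\begin{theorem}\label{thm:MOT}
A normed space $X$ admits an equivalent LUR norm if and only if the set $X$
has property $(S)$.
\end{theorem}

The next lemma is a version of results on quasi-denting points due to
Troyanski \cite{Troyanski94} and to García, Oncina, Orihuela and Troyanski
\cite{GOOT}. We give a direct proof of the form needed here.

\begin{lemma}\label{lem:slices}
Every compactly exposed set has property $(S)$.
\end{lemma}

\begin{proof}
Let $P$ be compactly exposed and fix $\varepsilon>0$. Put $P_0:=P$, and
obtain $P_{j+1}$ from $P_j$ by removing all open half-spaces $H$ with
$\diam(P_j\cap H)\leq10\varepsilon$. It suffices to show that
$\bigcap_jP_j=\varnothing$, for then the sets $P_j\setminus P_{j+1}$ form
the required cover at scale $10\varepsilon$.

Suppose that $x\in\bigcap_jP_j$, and let $f$ be the functional associated
with $x$. There are $\delta>0$ and a finite set $G$ such that
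\[
S:=\{y\in P:f(y)>f(x)-\delta\}\subset G+\varepsilon B_X.
\]
Otherwise we could choose an $\varepsilon$-separated sequence in $P$ along
which $f$ tends to $f(x)$. For $g\in G-G$, choose $f_g\in S_{X^*}$ with
$f_g(g)=\|g\|$, and put $q:=\sum_{g\in G-G}f_g^2$. If $y,z\in S$, then $z-y$
is within $2\varepsilon$ of some $g\in G-G$, and so
\begin{equation}\label{eq:q}
\|z-y\|\leq f_g(z-y)+4\varepsilon\leq\sqrt{q(z-y)}+4\varepsilon.
\end{equation}
Choose $\eta>0$ such that $\eta q\leq\delta/2$ on $P$ and
$\tau:=\eta\varepsilon^2\leq\delta/2$. Put $\psi:=f+\eta q$ and
$s_j:=\sup_{P_j}\psi$. Then $f(x)\leq s_j<\infty$ for all $j$.

Let $y\in P_j$ satisfy $\psi(y)>s_j-\tau$. The function
$a(z):=\psi(z)-\eta q(z-y)$ is continuous and affine, and
$H:=\{a>s_j-\tau\}$ contains $y$. For $z\in P_j\cap H$ we have
\[
f(z)\geq a(z)-\delta/2>f(x)-\delta,\qquad
\eta q(z-y)=\psi(z)-a(z)<\tau.
\]
Hence $y,z\in S$, and \eqref{eq:q} gives $\|z-y\|\leq5\varepsilon$. The set
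$H$ is either an open half-space or all of $X$, and in both cases
$y\notin P_{j+1}$. Thus $s_{j+1}\leq s_j-\tau$ for every $j$, which
contradicts $s_j\geq f(x)$.
\end{proof}

Property $(S)$ is also stable under separable perturbations.

\begin{lemma}\label{lem:perturb}
If $A\subset X$ has property $(S)$ and $E\subset X$ is separable, then $A+E$
has property $(S)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a corresponding cover $A=\bigcup_nA_n$. For each
integer $k\geq1/\varepsilon$, let $A_{n,k}$ consist of those $a\in A_n$ for
which some $f\in S_{X^*}$ satisfies
\[
\diam\{a'\in A_n:f(a')>f(a)-2/k\}\leq\varepsilon.
\]
Write $E=\bigcup_jE_{k,j}$ with $\diam E_{k,j}\leq1/k$. The countably many
sets $A_{n,k}+E_{k,j}$ cover $A+E$. Given $a\in A_{n,k}$ and $z\in E_{k,j}$,
take $f$ as above and put $H:=\{f>f(a+z)-1/k\}$. If $a'\in A_{n,k}$,
$z'\in E_{k,j}$ and $a'+z'\in H$, then $f(a')>f(a)-2/k$. Hence
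$(A_{n,k}+E_{k,j})\cap H$ has diameter at most $2\varepsilon$.
\end{proof}

\subsection{The Characterization}

An LUR norm produces many cones with the FSP.

\begin{proposition}\label{prop:suff}
Suppose that the norm of $X$ is LUR. Let $\Phi$ be a max-type function such
that $L:=\{x:\Phi(x)\geq\|x\|\}$ is proper. Then $L$ is strictly separated
from every admissible cone by a max-type function. In particular, $L$ has
the FSP.
\end{proposition}

\begin{proof}
Let $K$ be admissible. For $y\in B_K$, choose $f_y\in S_{X^*}$ with
$f_y(y)=1$, and put $\sigma_K:=\sup_{y\in B_K}f_y$. This continuous
sublinear function is dominated by the norm and agrees with it on $K$. If
$u\in S_X$ and $\sigma_K(u)=1$, there are $y_n\in B_K$ with
$\|u+y_n\|\geq f_{y_n}(u+y_n)\to2$. Local uniform rotundity at $u$ then
gives $u\in K$. Hence $\sigma_K<\|\cdot\|$ outside $K$. The max-type
function $\Phi-\sigma_K$ is therefore positive on $L\setminus\{0_X\}$ and
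negative on $K\setminus\{0_X\}$.
\end{proof}

Recall that the Bishop--Phelps family of a norm consists of the cones
$\{x:f(x)\geq\alpha\|x\|\}$ with $f\in S_{X^*}$ and $0<\alpha<1$. By
\cite[Theorem~4.1]{GM}, it is directionally fine exactly when the norm has
property~$(G)$, that is, when every point of $S_X$ lies in open slices of
$B_X$ of arbitrarily small diameter. Every LUR norm has property~$(G)$. We
can now prove the main result.

\begin{theorem}\label{thm:main}
For an infinite-dimensional real normed space $X$, the following assertions
are equivalent:
\begin{enumerate}
\item[(i)] some proper closed cone in $X$ has the FSP and is not locally
compact;
\item[(ii)] the proper closed convex cones with the FSP form a directionally
fine family;
\item[(iii)] the Bishop--Phelps family of some equivalent norm is
directionally fine;
\item[(iv)] $X$ admits an equivalent LUR norm.
\end{enumerate}
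\end{theorem}

\begin{proof}
Assume (i), and let $L$ be such a cone. By Corollary~\ref{cor:thin}, $L$ has
nonempty interior. Thus $M=\overline{\intt L}$ is neither empty nor $X$, and
its boundary is nonempty. Proposition~\ref{prop:patch} and \eqref{eq:thick}
give a compactly exposed set $P$ and a vector $e$ such that $P+[0,1]e$
contains a ball. By Lemmas~\ref{lem:slices} and~\ref{lem:perturb}, this ball
has property $(S)$. Translating, dilating and taking a countable union, we
see that $X$ has property $(S)$. Theorem~\ref{thm:MOT} yields (iv).

Assume (iv). The Bishop--Phelps family of an equivalent LUR norm is
directionally fine, which gives (iii). Each of its members has the FSP, by
Proposition~\ref{prop:suff} with $\Phi=f/\alpha$, which gives (ii). Next,
(ii) implies (i), because a cone with nonempty interior in an
infinite-dimensional space is not locally compact.

The implication from (iii) to (iv) goes back to Troyanski
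\cite{Troyanski85}. In the present terms, property~$(G)$ gives property
$(S)$ for the unit sphere. Its sum with a line contains the unit ball, so
Lemma~\ref{lem:perturb} and Theorem~\ref{thm:MOT} apply.
\end{proof}

\begin{corollary}\label{cor:rigid}
If $X$ admits no equivalent LUR norm, then a proper closed cone in $X$ has
the FSP if and only if it is locally compact.
\end{corollary}

The corollary applies to $\ell_\infty$ and $L_\infty[0,1]$. Separable spaces
and weakly compactly generated Banach spaces, including all reflexive
spaces, satisfy (iv). For these renorming facts, see \cite{DGZ}.

\begin{remark}
In an LUR space, the finite unions in Theorem~\ref{thm:structure} can have
very general shapes. Let $D$ be a finite union of proper convex cones $C_i$
with bounded bases, and choose $h_i\in X^*$ with $h_i\geq\|\cdot\|$ on
$C_i$. Apply Proposition~\ref{prop:suff} to
$\Phi:=\max_i(h_i-n\,d(\cdot,C_i))$. The resulting cone contains $D$, and it
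is proper because it meets $\bigcap_i\ker h_i$ only at the origin. It has
the FSP, and each of its unit vectors lies within $\max_i\|h_i\|/n$ of $D$.
\end{remark}

In \cite[Example~3.27]{GM}, several separating cones are needed because $L$
is not convex. Without compactness, this can happen for a convex cone.

\begin{example}\label{ex:two}
Let $X=\ell_2$, with canonical basis $(e_n)$. Put
$\theta(x):=\sum_{n\geq2}2^{-n}|x(n)|$ and
\[
s_k(x):=\tfrac12\|x\|_2+k\theta(x),\qquad
p_k(x):=\max\{|x(1)|,s_k(x)\}.
\]
Give $X$ the equivalent norm $\|x\|:=\sum_{k\geq1}2^{-k}p_k(x)$, and
consider the closed convex cone
\[
L:=\{x:x(1)+x(2)\geq\|x\|\}.
\]
We show that two convex cones always suffice in \eqref{eq:sep}, whereas one
does not.

The norm is LUR at every unit vector $u\notin\R e_1$. Indeed, choose $k$
with $s_k(u)>|u(1)|$, and then $t\in(0,1)$ such that $p_k=s_k$ on $B(u,t)$.
If $y_n\in S_X$ and $\|u+y_n\|\to2$, then
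\begin{align*}
0&\leq s_k(u)+s_k(ty_n)-s_k(u+ty_n)\\
&\leq p_k(u)+tp_k(y_n)-p_k(u+ty_n)\\
&\leq p_k(u)+p_k(y_n)-p_k(u+y_n)\leq2^k(2-\|u+y_n\|)\to0.
\end{align*}
Hence $\|u\|_2+\|ty_n\|_2-\|u+ty_n\|_2\to0$. This gives
$y_n/\|y_n\|_2\to u/\|u\|_2$, and therefore $y_n\to u$.

Let $K$ be admissible. By the proof of Proposition~\ref{prop:suff}, the
superlinear function $\varphi(x):=x(1)+x(2)-\sigma_K(x)$ is negative on
$K\setminus\{0_X\}$ and positive on $L\setminus\R e_1$. Since $e_1\in L$ and
$-e_1\notin L$, the union of $\{\varphi\geq0\}$ and
$\cone B(e_1,\varepsilon)$ satisfies \eqref{eq:sep} for small $\varepsilon$.

For $n\geq3$, put $x_n:=e_1+2^{2-n}e_2+e_n$ and $z_n:=2e_1-n^{-1}e_2+e_n$.
Then $\|x_n\|\leq1+2\theta(x_n)=1+2^{2-n}$, so $x_n\in L$. On the other
hand, $z_n\notin L$, because $\|x\|\geq|x(1)|$ for all $x$. By
Lemma~\ref{lem:glue}, the cone generated by the $z_n$ is admissible. Since
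$z_n-x_n\to e_1$, every convex cone which contains $L$ and has $e_1$ in its
interior contains $z_n$ for large $n$.
\end{example}

\subsection{Kadec Norms}

A norm is Kadec if the weak and norm topologies agree on its unit sphere.
Haydon \cite{Haydon} proved that $C_0(T)$ has an equivalent Kadec norm for
every finitely branching tree $T$ with its interval topology, and that such
a space may have no equivalent rotund norm. Hence
Corollary~\ref{cor:rigid} applies to some Kadec Banach spaces. A Banach
space that is both rotund and Kadec has property~$(G)$ \cite{LLT}, and so
satisfies the conditions of Theorem~\ref{thm:main}. In the normed setting of
\cite{GM}, even the isomorphic version of this implication fails.

\begin{theorem}\label{thm:kadec}
There is an incomplete normed space $X$ whose norm is rotund and Kadec and
which admits no equivalent LUR norm. In this space, no equivalent norm has a
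directionally fine Bishop--Phelps family, and every cone with the FSP is
locally compact.
\end{theorem}

\begin{proof}
Let $T:=\bigcup_{\alpha<\omega_1}\{0,1\}^\alpha$, ordered by extension, and
let $E:=C_0(T)$ with an equivalent Kadec norm. The indicators $\chi_t$ of
the sets $\{s:s\leq t\}$ span a dense subspace, so $E$ has the cardinality
of the continuum.

We recall Haydon's argument that no equivalent norm $|\cdot|$ on $E$ is
rotund. Put $A_t:=\overline{\operatorname{conv}}\{\chi_s:s\geq t\}$ and
$\mu(t):=\inf_{A_t}|\cdot|$. The function $\mu$ is bounded and increasing.
Choose $t_0\leq t_1\leq\cdots$ with
$\mu(t_{n+1})\geq\sup_{s\geq t_n}\mu(s)-2^{-n}$, and let $t\in T$ be an
upper bound of this sequence. Then $\mu(s)=\mu(t)$ for all $s\geq t$. For
such $s$, average $\chi_u$ over the $2^n$ extensions $u$ of $s$ by $n$
digits. Replacing each $\chi_u$ by any element of $A_u$ changes this average
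by at most $2^{-n}$ in the supremum norm. The averages therefore converge to
a point $z_s\in A_s$ with $|z_s|=\mu(t)$. Since $z_t=(z_{t0}+z_{t1})/2$ and
$z_{t0}\neq z_{t1}$, the norm is not rotund.

The algebraic dimension of $\ell_2$ is the continuum, so there is an
injective linear map $J:E\to\ell_2$, with no continuity required. Define
\[
X:=\{(z,Jz):z\in E\}\subset E\oplus_2\ell_2.
\]
If two unit vectors $(z,Jz)$ and $(z',Jz')$ have a midpoint of norm one,
convexity of the squared norm of $E$ and the parallelogram law give
$Jz=Jz'$. Hence $z=z'$, and $X$ is rotund. If a net of unit vectors in
$E\oplus_2\ell_2$ converges weakly to a unit vector, weak lower
semicontinuity forces convergence of the norms of both components. Both
summands are Kadec, so the net converges in norm. Thus $X$ is Kadec.

Suppose that $X$ has an equivalent LUR norm. By Theorem~\ref{thm:MOT} and
the Hahn--Banach theorem, $X$ has property $(S)$ as a subset of
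$E\oplus_2\ell_2$. By Lemma~\ref{lem:perturb}, so does
\[
X+(\{0_E\}\times\ell_2)=E\oplus_2\ell_2.
\]
Theorem~\ref{thm:MOT} then gives an equivalent LUR norm on this space, and
hence an equivalent rotund norm on $E$, a contradiction. The last assertions
follow from Theorem~\ref{thm:main}, and $X$ is incomplete by the discussion
before the statement.
\end{proof}

\section{The Bishop--Phelps Family: Necessity of Compactness}

In an LUR space every Bishop--Phelps cone has the FSP. The separators in
Proposition~\ref{prop:suff}, however, replace the norm by a sublinear
function depending on $K$. We show that some such change is unavoidable. A
\emph{Bishop--Phelps separator} is a function
\[
\max_{1\leq i\leq p}\bigl(f_i-\alpha_i\|\cdot\|\bigr),\qquad
f_i\in S_{X^*},\quad 0<\alpha_i<1.
\]

\begin{theorem}\label{thm:BP}
Let $L$ be a proper closed cone in $X$. If $L$ is strictly separated from
every admissible cone by a Bishop--Phelps separator, then $L$ is locally
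compact.
\end{theorem}

\begin{proof}
The cone $L$ has the FSP. By Corollary~\ref{cor:thin}, it suffices to
derive a contradiction from the existence of a point $a\in\intt L$. Note
that $a\neq0_X$. Dividing each $f_i$ by $\alpha_i$, we see that for every
admissible $K$ there is a maximum $G$ of finitely many elements of $X^*$
such that $G-\|\cdot\|$ strictly separates $L$ from $K$. We say that $G$
\emph{serves} $K$.

\emph{A uniform Lipschitz bound.} Fix $G_0$ serving some admissible cone.
Let $Y$ be the intersection of the kernels of its functionals, a subspace of
finite codimension. The cone $K_0:=\{G_0\leq\|\cdot\|\}$ is admissible.
Choose a unit vector $y\in Y$ and $\delta>0$ with
$B(\pm y,\delta)\subset K_0$. Suppose that $G$ serves a cone $K\supset K_0$,
and let $g$ be one of its functionals. For $\|w\|\leq\delta$,
\[
g(w)=\tfrac12\bigl(g(y+w)+g(-y+w)\bigr)\leq1+\delta.
\]
Thus $G-\|\cdot\|$ is Lipschitz with constant $\Lambda:=2+1/\delta$, and
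\begin{equation}\label{eq:lip}
G(z)-\|z\|\leq\Lambda\,d(z,K),\qquad z\in X.
\end{equation}

\emph{A sequence on the boundary.} On $a+Y$, the function $G_0$ has the
constant value $G_0(a)>0$. Hence $0_X\notin a+Y$, and $L\cap(a+Y)$ is
bounded. The set $\Gamma:=(a+Y)\cap\bd L$ is closed and bounded, contains
neither $0_X$ nor $a$, and meets every ray $\{a+tv:t>0\}$ with
$v\in Y\setminus\{0_X\}$.

By Riesz's lemma, choose unit vectors $b_j\in Y$, each at distance at least
$1/2$ from the span of its predecessors. Enumerate the differences
$b_j-b_i$, $i<j$, as a sequence $(v_n)$. This sequence is $1/2$-separated,
and $1/2\leq\|v_n\|\leq2$. By the Bolzano--Weierstrass theorem, any finitely
many elements of $X^*$ tend simultaneously to zero along some subsequence of
$(v_n)$. Choose $t_n>0$ with $z_n:=a+t_nv_n\in\Gamma$. The numbers $t_n$ are
bounded and bounded away from zero, so $(z_n)$ is discrete.

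\emph{Two separators.} Choose $y_n\notin L$ with $\|y_n-z_n\|\leq1/n$. By
Lemma~\ref{lem:glue}, the cone $K_0\cup\cone\{y_n:n\in\N\}$ is admissible.
Let $G_1$ serve it, and put $r_1:=G_1-\|\cdot\|$. Then $r_1>0$ on $\Gamma$,
and $r_1(z_n)\to0$ by \eqref{eq:lip}.

The set $X\setminus\Gamma$ and the open balls with center $z\in\Gamma$ and
radius $r_1(z)/(4\Lambda)$ cover $X$. Take a locally finite open refinement,
and in each of its members which meets $\Gamma$ choose a point outside $L$.
The chosen points form a closed bounded set $F$. Every $z'\in\Gamma$ lies,
together with a point of $F$, in one of the balls above, say with center
$z$. Since $r_1$ is $\Lambda$-Lipschitz,
\[
\Lambda\,d(z',F)\leq\tfrac12r_1(z)<\tfrac34r_1(z)\leq r_1(z').
\]
Let $G_2$ serve the admissible cone $K_0\cup\cone F$, and put
$r_2:=G_2-\|\cdot\|$. By \eqref{eq:lip}, $0<r_2<r_1$ on $\Gamma$.

\emph{Conclusion.} The norm cancels in the difference
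\[
\Delta:=r_1-r_2=G_1-G_2.
\]
Thus $\Delta$ is a continuous function of finitely many elements of $X^*$,
and $0<\Delta<r_1$ on $\Gamma$. These functionals tend to zero along a
subsequence of $(v_n)$, and along it $\Delta(z_n)\to\Delta(a)$. Since
$r_1(z_n)\to0$, we obtain $\Delta(a)=0$. On the other hand, the same
functionals vanish at some $v\in Y\setminus\{0_X\}$. Choosing $t>0$ with
$a+tv\in\Gamma$, we get $\Delta(a)=\Delta(a+tv)>0$, a contradiction.
\end{proof}

Under property~$(G)$, \cite[Corollary~4.4]{GM} provides Bishop--Phelps
separators for locally compact cones. We therefore obtain an equivalence.

\begin{corollary}
Suppose that the norm of $X$ has property~$(G)$. A proper closed cone is
strictly separated from every admissible cone by a Bishop--Phelps separator
if and only if it is locally compact.
\end{corollary}

\section{Conclusions}

In an infinite-dimensional normed space, finite convex separation from all
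admissible cones extends beyond locally compact cones exactly when the space
is LUR renormable. The additional cones necessarily have interior, agree
with finite unions of convex cones away from a compact set of directions,
and need separators outside the Bishop--Phelps class. Weak compactness of
the norm-base does not imply the separation property, and a Kadec norm does
not guarantee the existence of such cones.

For cones with interior in LUR renormable spaces, we have obtained necessary
conditions (Theorem~\ref{thm:structure}) and sufficient conditions
(Proposition~\ref{prop:suff}), but not a complete intrinsic description.
Example~\ref{ex:two} shows that such a description must allow boundary
points at which rotundity fails. We also do not know whether
Theorem~\ref{thm:BP} holds, for every norm, with the axial cones of
\cite{GM} in place of Bishop--Phelps cones.

\end{document}
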